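\documentclass[preprint,10pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newproof{proof}{Proof}

\newcommand{\T}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\begin{frontmatter}

\title{On the equation $X=AX^\top B+C$, its Stein equation,\\
and three-term progressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Smith-type methods solve $X=AX^\top B+C$ through the Stein equation
obtained by squaring the operator $X\mapsto AX^\top B$. We ask how many
steps a polynomial iteration can save by avoiding this reduction, in
exact arithmetic and for the worst right-hand side.
The first part concerns termination. Among all equations that can be
solved in $k$ steps and whose Stein equation is uniquely solvable, the
largest saving has exact order $r_3(k)$, the maximal size of a subset of
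$\{1,\ldots,k\}$ without three-term arithmetic progressions. It is
therefore $o(k)$, but also $k^{1-o(1)}$.
The second part concerns residual norms, for diagonalizable operators
whose spectral radius is at most a fixed $\varrho<1$. If a direct
iteration reaches the residual $\varepsilon$ in $k$ steps, then an
iteration for the Stein equation reaches $\kappa\varepsilon^{1-o(1)}$ in
$k+o(k)$ steps, uniformly in the dimensions and the spectrum, where
$\kappa$ is the eigenvector condition number. A normal example shows that
$o(k)$ cannot be replaced by $k^{1-c}$ for any $c>0$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

This article is concerned with iterative methods for the $\top$-Stein
equation
\begin{equation}\label{TS}
X=AX^\top B+C,
\end{equation}
in which $A,B,C\in\mathbb{C}^{m\times n}$ are given and
$X\in\mathbb{C}^{m\times n}$ is unknown. Substituting \eqref{TS} into
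itself removes the transpose and gives the Stein equation
\begin{equation}\label{S}
X=AB^\top XA^\top B+C+AC^\top B.
\end{equation}
Zhou, Lam and Duan~\cite{ZLD} and Lin and Chiang~\cite{LC} solve
\eqref{TS} by applying Smith-type iterations~\cite{Smith} to \eqref{S}.
Similar reductions of the $\top$-Sylvester equation are given
in~\cite{Oozawa,Satake}. The effect of the reduction on unique solvability
is known~\cite{Chiang,LC,ZLD}. Our subject is its effect on the best
possible convergence.

Write $\T X=AX^\top B$, so that \eqref{TS} and \eqref{S} become
$(I-\T)X=C$ and $(I-\T^2)X=(I+\T)C$. A polynomial iteration for
\eqref{TS}, started at zero, has after $k$ steps a residual $p(\T)C$ with
$\deg p\le k$ and $p(1)=1$. A polynomial iteration for \eqref{S} returns
a matrix $h(\T^2)(I+\T)C$, whose residual in \eqref{TS} is $p(\T)C$ with
$p(z)=1-(1-z^2)h(z^2)$. Thus the reduction restricts us exactly to the
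\emph{even} residual polynomials, and the Smith-type iterations use the
even powers of $z$. We compare
\begin{align*}
E_k&=\min\{\|p(\T)\| : \deg p\le k,\ p(1)=1\},\\
F_k&=\min\{\|p(\T)\| : \deg p\le k,\ p(1)=1,\ p\ \mbox{even}\},
\end{align*}
where the operator norm is induced by the Frobenius norm. The number of
steps always means the degree of $p$. An application of $\T^2$ therefore
counts as two steps, as it does when $A$ and $B$ are used only through
products. Savings from forming and squaring $AB^\top$ are not considered.

Suppose that \eqref{S} is uniquely solvable, that is, $\pm1$ are not
eigenvalues of $\T$. Let $d$ be the least $k$ with $E_k=0$, and $\hat d$
the least $k$ with $F_k=0$. For almost every $C$, these are the numbers of
steps after which GMRES terminates on \eqref{TS} and on \eqref{S}. For an
arbitrary operator in place of $\T$ one can only say that
$0\le\hat d-d\le d$. For two-cyclic operators it is classical that
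essentially nothing is lost by squaring~\cite{Reid}, but $\T$ is not
two-cyclic in general. Indeed, Lin and Chiang~\cite{LC} showed that for
$m=n$ its eigenvalues are
\begin{equation}\label{spec}
\lambda_i\quad\mbox{and}\quad\pm\sqrt{\lambda_i\lambda_j}\quad(i<j),
\end{equation}
where $\lambda_1,\ldots,\lambda_n$ are those of $A^\top B$. For generic
data this gives $d=n^2$ and $\hat d-d=\sqrt d$, each missing eigenvalue
$-\lambda_i$ costing one step. Geometric progressions change the count.
For example, if $B=I$ and $A=\mathrm{diag}(\frac12,\frac14,\frac18)$, then
$-\frac14$ occurs in \eqref{spec}, whereas $-\frac12$ and $-\frac18$ do
not.

We show that the worst case is much larger than $\sqrt d$, and we find its
order. Let $r_3(k)$ be the largest size of a subset of $\{1,\ldots,k\}$
that contains no three distinct numbers in arithmetic progression.
Roth~\cite{Roth} proved that $r_3(k)=o(k)$. By Behrend~\cite{Behrend} and
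Kelley and Meka~\cite{KM}, there are $c_1,c_2>0$ such that
\begin{equation}\label{r3}
k\exp\bigl(-c_1(\log k)^{1/2}\bigr)\le r_3(k)\le
k\exp\bigl(-c_2(\log k)^{1/12}\bigr)
\end{equation}
for large $k$; see~\cite{Raghavan} for later progress.
Theorem~\ref{thm:term} states that the maximum of $\hat d-d$, over all
equations with $d\le k$ for which \eqref{S} is uniquely solvable, lies
between $r_3(k)/8$ and $65\,r_3(k)$ for $k\ge4$.
Theorem~\ref{thm:example} attains this order on equations for which Smith's
iteration is optimal for \eqref{S}, up to a constant factor, until
termination. Theorem~\ref{thm:tol} treats positive tolerances. If $\T$ is
diagonalizable with eigenvector condition number $\kappa$ and has spectral
radius at most $\varrho<1$, then for each $\eta\in(0,1)$
\[
F_{\lfloor(1+\eta)k\rfloor}\le\kappa E_k^{1-\eta},
\qquad k\ge k_0(\varrho,\eta).
\]
By the Chebyshev bounds, this is false for general operators, even for
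Hermitian ones whose eigenvalues fill $[0,\varrho]$ densely enough.

The closest earlier results are in additive combinatorics.
Ruzsa~\cite{Ruzsa} bounded the number of sums of a progression-free set
from below in terms of $r_3$. Schoen~\cite{Schoen} and Hegyv\'ari,
Hennecart and Plagne~\cite{HHP} deduced that almost all elements of a large
sumset are sums of two distinct elements, and Sanders~\cite{Sanders}
extended this to all abelian groups. When $A^\top B$ has simple
eigenvalues, these results and \eqref{spec} already imply
$\hat d-d=o(d)$. A link between restricted sums and minimal polynomials
was used by Dias da Silva and Hamidoune~\cite{DH}. To our knowledge, the
exact order, its validity for all Jordan structures, and the results for
positive tolerances are new.

Termination is studied in Section~2 and residual norms in Section~3.
Section~4 contains closing remarks.

\section{Termination of iterations for the Matrix Equation
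$X=AX^\top B+C$}

We write $\sigma(\cdot)$ for the spectrum and $\Lambda$ for the set of
distinct nonzero eigenvalues of $A^\top B$. The \emph{index} of an
eigenvalue is the size of its largest Jordan block. Let $\nu(\lambda)$ be
the index of $\lambda$ for $A^\top B$, and let $\iota(z)$ be the index of
$z$ for $\T$, with $\iota(z)=0$ if $z\notin\sigma(\T)$. A subset $G$ of an
abelian group is \emph{progression-free} if $x'+x''=2x$ with
$x,x',x''\in G$ implies $x=x'=x''$. We put $G+G=\{x+x':x,x'\in G\}$. The
function $r_3$ is nondecreasing, and $r_3(jk)\le j\,r_3(k)$.

To count steps we need the indices of the eigenvalues in \eqref{spec}. The
first of the next two lemmas obtains them from standard calculations with
tensor products of Jordan blocks. The second bounds the size of a
progression-free set by its number of sums.

\begin{Lemma}\label{lem:index}
For $z\ne0$ let $\iota_0(z)$ be the maximum of $\nu(\lambda)+\nu(\mu)-1$
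over distinct $\lambda,\mu\in\Lambda$ with $\lambda\mu=z^2$, and let
$\iota_0(z)=0$ if there is no such pair. Then
\[
\iota(z)=\max\{\iota_0(z),\ \iota_+(z),\ \iota_-(-z)\},
\]
where $\iota_\pm$ are nonnegative functions that vanish outside $\Lambda$
and satisfy
\[
\iota_+(\lambda)=2\nu(\lambda)-1,\qquad
2\nu(\lambda)-3\le\iota_-(\lambda)\le2\nu(\lambda)-1
\qquad(\lambda\in\Lambda).
\]
If $\lambda$ is a simple eigenvalue, then $\iota_-(\lambda)=0$.
\end{Lemma}

\begin{proof}
The operator $\T$ is the map $X\mapsto B^\top X$ followed by
$Y\mapsto AY^\top$. Composing in the other order gives
$\mathcal{S}Y=MY^\top$ on $\mathbb{C}^{n\times n}$, where $M=B^\top A$ is
similar to $A^\top B$. Hence $\T$ and $\mathcal{S}$ have the same Jordan
blocks at nonzero eigenvalues~\cite{Flanders}. Identify $xy^\top$ with
$x\otimes y$ and let $\mathcal{P}(x\otimes y)=y\otimes x$. Then
$\mathcal{S}=(M\otimes I)\mathcal{P}$ and $\mathcal{S}^2=M\otimes M$.

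Let $W_\lambda$ be the generalized eigenspaces of $M$. The whole space is
the direct sum, over unordered pairs of eigenvalues, of the
$\mathcal{S}$-invariant spaces $W_\lambda\otimes W_\mu+W_\mu\otimes
W_\lambda$. If $\lambda\mu=0$, then $\mathcal{S}$ is nilpotent on this
space. For $\lambda\in\Lambda$ write $M=\lambda\exp(R_\lambda)$ on
$W_\lambda$, with $R_\lambda$ nilpotent of index $\nu(\lambda)$. For
$\lambda,\mu\in\Lambda$ we have on $W_\lambda\otimes W_\mu$
\[
\mathcal{S}^2=\lambda\mu\exp(D),\qquad D=R_\lambda\otimes I+I\otimes R_\mu,
\]
and $D$ is nilpotent of index $\nu(\lambda)+\nu(\mu)-1$ by the binomial
theorem.

If $\lambda\ne\mu$, then $\mathcal{S}$ exchanges $W_\lambda\otimes W_\mu$
and $W_\mu\otimes W_\lambda$, so on their sum it is similar to
$-\mathcal{S}$. Squaring preserves the size of a nonsingular Jordan block.
Thus both square roots of $\lambda\mu$ have index
$\nu(\lambda)+\nu(\mu)-1$ on this sum, which accounts for $\iota_0$.

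If $\lambda=\mu$, put $R=R_\lambda$ and $\nu=\nu(\lambda)$. On
$W_\lambda\otimes W_\lambda$,
\[
(\exp(-R/2)\otimes I)\,\mathcal{S}\,(\exp(R/2)\otimes I)
=\lambda\exp(D/2)\,\mathcal{P}.
\]
This operator has the single eigenvalue $\lambda$ on symmetric tensors and
the single eigenvalue $-\lambda$ on skew-symmetric tensors. Call the
indices $\iota_+(\lambda)$ and $\iota_-(\lambda)$. They are the nilpotency
indices of $D$ on the two subspaces, so they are at most $2\nu-1$. Choose
$x$ with $R^{\nu-1}x\ne0$. Then
\begin{align*}
D^{2\nu-2}(x\otimes x)&=\binom{2\nu-2}{\nu-1}
R^{\nu-1}x\otimes R^{\nu-1}x\ne0,\\
D^{2\nu-4}(x\wedge Rx)&=\left[\binom{2\nu-4}{\nu-2}
-\binom{2\nu-4}{\nu-1}\right]R^{\nu-2}x\wedge R^{\nu-1}x\ne0
\quad(\nu\ge2),
\end{align*}
which gives the lower bounds. If $\lambda$ is simple, the skew-symmetric
subspace is zero. \qed
\end{proof}

The proof of the next lemma uses a random dilation, a device that goes back
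to Koml\'os, Sulyok and Szemer\'edi~\cite{KSS} and Ruzsa~\cite{Ruzsa}.

\begin{Lemma}\label{lem:hash}
If $G$ is a finite nonempty progression-free subset of a torsion-free
abelian group, then $|G|\le2\,r_3(8|G+G|)$.
\end{Lemma}

\begin{proof}
Put $t=8|G+G|$. The group generated by $G$ is free abelian. Send a basis to
independent uniform elements of $\mathbb{R}/\mathbb{Z}$, and let $\theta$
be the resulting homomorphism. Then $\theta(y)$ is uniform for each
$y\ne0$. Call $x\in G$ \emph{good} if $\theta(y-2x)$ has distance at least
$2/t$ from $0$ for every $y\in G+G$ other than $2x$. A given $x$ fails to
be good with probability at most $4|G+G|/t=1/2$. Fix $\theta$ so that at
least half of $G$ is good.

Represent $\theta(x)$ in $[0,1)$ and put
$\phi(x)=\lfloor t\theta(x)\rfloor$. Suppose that $x$ is good and that
$\phi(x')+\phi(x'')=2\phi(x)$ with $x',x''\in G$. Then
$|\theta(x')+\theta(x'')-2\theta(x)|<2/t$, so $x'+x''=2x$, and so
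$x=x'=x''$. The case $x'=x''$ shows that $\phi$ is injective on the good
elements. The general case shows that their image in $\{0,\ldots,t-1\}$ is
progression-free. \qed
\end{proof}

We can now determine the largest number of steps lost by the reduction.

\begin{Theorem}\label{thm:term}
Let $g(k)$ be the maximum of $\hat d-d$ over all $m,n$ and all
$A,B\in\mathbb{C}^{m\times n}$ such that \eqref{S} is uniquely solvable and
$d\le k$. Then
\[
\tfrac18\,r_3(k)\le g(k)\le65\,r_3(k)\qquad(k\ge4).
\]
The lower bound holds already for $B=I$ and real diagonal $A$ with diagonal
entries in $(0,\frac12]$.
\end{Theorem}

\begin{proof}
Since $\pm1\notin\sigma(\T)$, the numbers $d$ and $\hat d$ are the degrees
of the minimal polynomial of $\T$ and of its least even multiple. That is,
\[
d=\sum_z\iota(z),\qquad
\hat d=2\lceil\iota(0)/2\rceil+\sum_{z\ne0}\max\{\iota(z),\iota(-z)\}.
\]
Let $\Gamma=\{z\ne0:\iota(z)>\iota(-z)\}$. By Lemma~\ref{lem:index},
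$\iota(-z)\ge\iota_0(z)$ and $\iota(-z)\ge\iota_+(-z)\ge\iota_-(-z)$. Hence
every $z\in\Gamma$ belongs to $\Lambda$ and satisfies
\begin{equation}\label{exceptional}
\iota(z)=2\nu(z)-1>\iota_0(z),\qquad
\iota(-z)\ge\iota_-(z)\ge\iota(z)-2.
\end{equation}
It follows that $\hat d-d\le1+2|\Gamma|$.

Assume that $\Gamma$ is not empty. We record the index as a second
coordinate and put
\[
G=\{(\log\lambda,\nu(\lambda)):\lambda\in\Gamma\}
\subset\mathbb{C}\times\mathbb{Z},
\qquad 0\le\mathrm{Im}\log\lambda<2\pi.
\]
A nontrivial progression in $G$ would give $\lambda,\mu,z\in\Gamma$ with
$\lambda\ne\mu$, $\lambda\mu=z^2$ and $\nu(\lambda)+\nu(\mu)=2\nu(z)$. Then
$\iota_0(z)\ge2\nu(z)-1$, contrary to \eqref{exceptional}. So $G$ is
progression-free.

Let $(u,j)\in G+G$. By Lemma~\ref{lem:index}, $e^u$ has a square root $z$
with $1\le j-1\le\iota(z)$. For a given $z$ there are only two numbers $u$
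with $e^u=z^2$ and $0\le\mathrm{Im}\,u<4\pi$. Therefore
$|G+G|\le2\sum_z\iota(z)=2d$. Lemma~\ref{lem:hash} now gives
$|\Gamma|\le2r_3(16d)\le32\,r_3(d)$, and the upper bound follows.

For the lower bound let $N=\lfloor k/4\rfloor$, and let
$S\subset\{1,\ldots,N\}$ be progression-free with $|S|=r_3(N)$. Take $B=I$
and $A=\mathrm{diag}(2^{-s})_{s\in S}$. By Lemma~\ref{lem:index}, all
indices of $\T$ equal one, and $\sigma(\T)$ consists of the numbers
$\pm2^{-y/2}$, $y\in S+S$, except for the numbers $-2^{-s}$, $s\in S$. Thus
$d\le\hat d=2|S+S|\le k$ and $\hat d-d=r_3(N)$. Since $k\le8N$, we have
$r_3(N)\ge r_3(k)/8$. \qed
\end{proof}

In particular, the statement $g(k)=o(k)$ is equivalent to Roth's theorem,
and any improvement in the order of either bound in \eqref{r3} is also an
improvement for $g(k)$, and conversely.

\section{Smith-type and optimal iterative methods}

In this section we compare residual norms before termination. We start
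with an example in which no acceleration of Smith's iteration for \eqref{S}
gains more than a constant factor, although a direct iteration has already
found the solution.

\begin{Theorem}\label{thm:example}
Let $0<\varrho<1$, and let $N\ge2$ be an integer not divisible by $5$. There
is a diagonal matrix $A$ such that, with $B=I$, the operator $\T/\varrho$ is
unitary and
\[
\sqrt{1-\varrho^4}\,\varrho^{2j}\le F_{2j}\le\|\T^{2j}\|=\varrho^{2j}
\qquad(0\le2j<10N),
\]
whereas $E_k=0$ for all $k\ge10N-r_3(N)/2$.
\end{Theorem}

\begin{proof}
Choose a progression-free set $S\subset\{0,\ldots,\lceil N/2\rceil-1\}$ with
$|S|\ge r_3(N)/2$. Its sums are smaller than $N$, so it is also
progression-free in $\mathbb{Z}_N$. The set
$S^*=\mathbb{Z}_N\setminus\{2s:s\in S\}$ is not empty. Define
\[
G=(S\times\{0\})\cup\{(0,1)\}\cup(\mathbb{Z}_N\times\{2\})
\cup(S^*\times\{4\})\subset\mathbb{Z}_N\times\mathbb{Z}_5.
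\]
Adding the third part to each of the four parts gives all elements with
nonzero second coordinate. A sum with second coordinate zero either has
both terms in the first part, or has its terms in the second and fourth
parts. Sums of the latter kind fill $S^*\times\{0\}$. Hence $G+G$ is the
whole group, and for $s\in S$ the only representation of $(2s,0)$ is
$(s,0)+(s,0)$.

Let $\chi$ be an isomorphism of $\mathbb{Z}_N\times\mathbb{Z}_5$ onto the
group of $5N$-th roots of unity, and let
$A=\varrho\,\mathrm{diag}(\chi(x))_{x\in G}$. Then $\T/\varrho$ is unitary,
and its eigenvalues are $10N$-th roots of unity. By Lemma~\ref{lem:index}
and the uniqueness just noted, none of the numbers $-\chi(s,0)$, $s\in S$,
is among them. Thus $d\le10N-|S|$.

On the other hand, $\sigma(\T^2)$ contains $\varrho^2\omega$ for every
$5N$-th root of unity $\omega$. Let $q(w)=\sum_{i=0}^jq_iw^i$ with $j<5N$
and $q(1)=1$. Averaging over $\omega$ and using the Cauchy--Schwarz
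inequality, we obtain
\[
\|q(\T^2)\|^2\ge\sum_{i=0}^j|q_i|^2\varrho^{4i}
\ge\Bigl(\sum_{i=0}^j\varrho^{-4i}\Bigr)^{-1}
\ge(1-\varrho^4)\varrho^{4j}.
\]
This is the lower bound for $F_{2j}$. \qed
\end{proof}

We next show that, for diagonalizable $\T$, the saving is also $o(k)$ at a
positive tolerance, in the sense stated in the introduction. A residual
polynomial for \eqref{TS} will give a polynomial that is small at all
products $\lambda\mu$ of distinct eigenvalues, and we must make it small at
the squares $\lambda^2$ by adding few zeros. The counting in Section~2 no
longer applies, because there may be arbitrarily many products and none of
them need be a zero.

We use three lemmas. The first is a standard counting form of Roth's
theorem, whose short derivation we recall.

\begin{Lemma}\label{lem:roth}
For each $\alpha\in(0,1]$ there is $\beta>0$ with the following property.
Let $G,Y\subset\mathbb{Z}$ be finite and nonempty, with
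$|Y|\le|G|/\alpha$. If $x+x'\in Y$ for at least $\alpha|G|^2$ pairs
$(x,x')\in G^2$, then $(x+x')/2\in G$ for at least $\beta|G|^2$ pairs
$(x,x')\in G^2$.
\end{Lemma}

\begin{proof}
All constants depend only on $\alpha$. Under these hypotheses, the
Balog--Szemer\'edi--Gowers theorem~\cite[Section~2.5]{TV} gives
$G',G''\subset G$ with $|G'|,|G''|\ge c|G|$ and $|G'+G''|\le K|G''|$.
Pl\"unnecke's inequality~\cite[Section~6.5]{TV} then gives
$|G'+G'+G'|\le K^3|G''|$.

Form a tripartite graph on disjoint copies of $G'$, $G'+G'$ and $G'+G'+G'$,
with vertices denoted by $v_1$, $v_2$ and $v_3$. Its edges are given by the
conditions $v_2-v_1\in G'$, $v_3-v_2\in G'$ and $(v_3-v_1)/2\in G'$. There
are at most $3K^3|G|$ vertices, and the $|G'|^2$ triangles $(v,v+x,v+2x)$
with $v,x\in G'$ are edge-disjoint. The triangle removal lemma~\cite{RS}
states that a graph with $t$ vertices and at least $c't^2$ edge-disjoint
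triangles has at least $c''t^3$ triangles, where $c''>0$ depends only on
$c'>0$. So our graph has at least $\beta|G|^3$ triangles. Each gives a pair
$(v_2-v_1,v_3-v_2)$ of the required kind, and each pair arises at most $|G|$
times. \qed
\end{proof}

Put $\ell(x)=\max\{0,-\log|x|\}$, with $\ell(0)=\infty$. A \emph{list} is a
finite set with multiplicities, which are counted in its size and in sums
over it. The next lemma is a version of Roth's theorem for logarithmic
potentials on the line.

\begin{Lemma}\label{lem:line}
For each $\eta\in(0,1)$ there is $s_0$ with the following property. Let $S$
be a finite set and $Z$ a list of real numbers, and put
$W(x)=\sum_{z\in Z}\ell(x-z)$. Suppose that
\[
|S|\ge s_0,\qquad L\ge s_0,\qquad H\le L,\qquad |Z|\le\min\{|S|/\eta,\,L\}.
\]
Then the following conditions cannot all hold:
\begin{enumerate}
\item[(a)] $\sum_{x'\in S\setminus\{x\}}\ell(x-x')\le L$ for all $x\in S$;
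\item[(b)] $W(x)\le H$ for all $x\in S$;
\item[(c)] $W((x+x')/2)\ge H+\eta L$ for all distinct $x,x'\in S$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Assume (a)--(c). For $\theta>0$ and $\alpha\in(0,1]$, call a subset
$S'\subset S$ with $t$ elements \emph{$(\theta,\alpha)$-structured} if there
is a set of at most $t/\alpha$ real numbers such that at least $\alpha t^2$
ordered pairs from $S'$ have their midpoints within $e^{-\theta L}$ of it.

\smallskip\noindent
\emph{Step 1: there is an integer $t_0(\theta,\alpha)\ge2$, depending
otherwise only on $\eta$, such that no $(\theta,\alpha)$-structured subset
exists with $t,L\ge t_0(\theta,\alpha)$.}

Let $S'$ be such a subset. In this step ``large'' means large in terms of
$\theta$, $\alpha$ and $\eta$. Put $u=e^{-\theta L}$, $b=1+1/\theta$ and
$G=\{\lfloor x/u\rfloor:x\in S'\}$. By (a), each element of $G$ comes from at
most $b$ points, so $t/b\le|G|\le t$. If $|(x+x')/2-y|\le u$, then
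$\lfloor x/u\rfloor+\lfloor x'/u\rfloor$ is one of the six integers in
$(2y/u-4,\,2y/u+2]$. Hence Lemma~\ref{lem:roth} applies to $G$ with
$\alpha/(6b^2)$ in place of $\alpha$. Discard the at most $t$ diagonal pairs
and choose preimages in $S'$. For large $t$ we obtain at least
$\beta t^2/(2b^2)$ ordered pairs of distinct points of $S'$ whose midpoint
$y$ is within $u$ of some $x''\in S'$.

Fix such $y$ and $x''$. Call $z\in Z$ \emph{close} to $x''$ if
$|x''-z|\le\sqrt u$. By (b), at most $2/\theta$ members of $Z$ are close to
$x''$. For any other member, $|y-z|\ge(1-\sqrt u)|x''-z|$, so that
$\ell(y-z)-\ell(x''-z)\le2\sqrt u\le\eta/2$ for large $L$. Since $|Z|\le L$,
these members contribute at most $\eta L/2$ to $W(y)-W(x'')$. By (b) and (c)
this difference is at least $\eta L$. Consequently a close member exists,
which forces $\theta\le2$, and some close member $z$ satisfies
\[
\ell(y-z)-\ell(x''-z)\ge\eta\theta L/4.
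\]
Then $|y-z|\le e^{-\eta\theta L/4}|x''-z|\le e^{-\eta\theta L/4}(u+|y-z|)$.
For large $L$ this gives
\[
|y-z|\le2ue^{-\eta\theta L/4}\le e^{-\theta(1+\eta/5)L}.
\]
At most $2t/\theta$ members of $Z$ are close to points of $S'$. Thus $S'$ is
$(\theta(1+\eta/5),\alpha')$-structured, where
$\alpha'=\min\{\beta/(2b^2),\theta/2\}$.

We repeat this argument with the same set $S'$. After a number of
repetitions that depends only on $\theta$ and $\eta$, the first parameter
exceeds $2$, which was shown to be impossible. Only finitely many lower
bounds on $t$ and $L$ have been used, and Step~1 is proved.

\smallskip\noindent
\emph{Step 2: construction of a structured subset.}

Put $\gamma=\eta^2/1152$, $J=\lceil1/\gamma\rceil$ and $\theta_1=\gamma$. For
$j=1,\ldots,J$ define
\[
t_j=t_0(\theta_j,\eta/6),\qquad\theta_{j+1}=\min\{\theta_j,\gamma/t_j\},
\]
and let $s_0=\max_jt_j$. Write $\ell_j=\min\{\ell,\theta_jL\}$. The functions
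$\ell_j-\ell_{j+1}$ are nonnegative and their sum is at most $\ell$. By (a),
there is $j\le J$ with
\[
\sum_{x,x'\in S,\ x\ne x'}(\ell_j-\ell_{j+1})(x-x')\le\gamma|S|L.
\]
Let $t=t_j$, and take $\lfloor|S|/t\rfloor\ge|S|/(2t)$ disjoint blocks of $t$
consecutive points of $S$. Their convex hulls are disjoint. By Markov's
inequality there is a block $S'$, with convex hull $I'$, such that the list
$Z'$ of members of $Z$ in $I'$ has size at most $6t/\eta$, and the last sum
restricted to $S'$ is at most $6\gamma tL$. Including the diagonal terms, we
get
\begin{equation}\label{energy}
\sum_{x,x'\in S'}\ell_j(x-x')
\le6\gamma tL+t^2\theta_{j+1}L+t\theta_jL\le8\gamma tL.
\end{equation}

Fix $z\in\mathbb{R}$ and $u>0$, and let $n_i$ be the number of points of $S'$
in $[z+iu,z+(i+1)u)$. Points of the $i$-th and $i'$-th intervals can have
their midpoint within $u$ of $z$ only if $-3\le i+i'\le2$. By the
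Cauchy--Schwarz inequality, counting ordered pairs from $S'$,
\[
\#\{|(x+x')/2-z|\le u\}\le6\sum_in_i^2\le6\,\#\{|x-x'|\le u\}.
\]
Put $u=e^{-\xi}$, integrate over $0\le\xi\le\theta_jL$, and sum over
$z\in Z'$. With \eqref{energy}, this yields
\begin{equation}\label{truncated}
\sum_{x,x'\in S'}\ \sum_{z\in Z'}\ell_j\Bigl(\frac{x+x'}2-z\Bigr)
\le\frac{6t}{\eta}\cdot48\gamma tL=\frac{t^2}{4}\,\eta L.
\end{equation}

The members of $Z$ outside $I'$ contribute to $W$ a function that is convex
on $I'$. By (b) it is at most $H$ at the endpoints of $I'$, and hence on all
of $I'$. So (c) gives
\[
\sum_{z\in Z'}\ell\Bigl(\frac{x+x'}2-z\Bigr)\ge\eta L
\qquad\mbox{for distinct }x,x'\in S'.
\]
If the midpoint is not within $e^{-\theta_jL}$ of $Z'$, then $\ell$ may be
replaced here by $\ell_j$. By \eqref{truncated}, this happens for at most
$t^2/4$ ordered pairs. At least $t^2-t-t^2/4\ge t^2/4$ pairs remain. Thus
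$S'$ is $(\theta_j,\eta/6)$-structured, which contradicts Step~1. \qed
\end{proof}

We now pass from sums on the line to products in the closed unit disc
$\mathbb{D}$. For a list $Z$ in $\mathbb{D}$ put
\[
U_Z(w)=\sum_{c\in Z}\log\frac2{|w-c|},\qquad w\in\mathbb{D}.
\]
Every term of this sum lies in $[0,\infty]$.

\begin{Lemma}\label{lem:disc}
For each $\delta\in(0,1)$ there is $k_1$ with the following property. Let
$k\ge k_1$ and $L\ge\delta k$. Let $Z$ be a list of at most $k$ points of
$\mathbb{D}$, and let $\Lambda\subset\mathbb{D}\setminus\{0\}$ be any finite
set such that
\[
U_Z(\lambda\mu)\ge L\qquad\mbox{for all distinct }\lambda,\mu\in\Lambda.
\]
Then there is a list $Z^+$ of at most $\delta k$ points of
$\Sigma=\{0\}\cup\{\lambda^2:\lambda\in\Lambda\}$ such that
$U_Z+U_{Z^+}\ge(1-\delta)L$ on $\Sigma$.
\end{Lemma}

\begin{proof}
Throughout, $k$ is large in terms of $\delta$. Put
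$s=\lfloor\delta k/2\rfloor\ge\delta k/3$.

\smallskip\noindent
\emph{Step 1: Fekete points.}
Put $s$ copies of $0$ into $Z^+$. This gives the required inequality at all
$w$ with $|w|<e^{-L/s}$. It remains to treat
\[
\Omega=\{w\in\Sigma:|w|\ge e^{-L/s},\ U_Z(w)<(1-\delta)L\}.
\]
If $|\Omega|\le s$, add $\Omega$ to $Z^+$. Otherwise choose
$P\subset\Omega$ with $|P|=s$ so that the product of the mutual distances is
maximal. For $w_0\in P$, maximality implies
$U_{P\setminus\{w_0\}}\ge U_{P\setminus\{w_0\}}(w_0)$ on $\Omega$. If the
right-hand side is at least $L$ for some $w_0$, add $P$ to $Z^+$. We may
therefore assume that
\begin{equation}\label{fekete}
U_{P\setminus\{w\}}(w)<L\qquad\mbox{for all }w\in P,
\end{equation}
and we shall derive a contradiction.

For each $w\in P$ choose $\lambda\in\Lambda$ with $\lambda^2=w$, and write
$\lambda=e^{x/2}$ with $x$ in the rectangle $R=[-L/s,0]+\ii[0,4\pi)$. This
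gives a set $P^*\subset R$ of $s$ points such that
\begin{equation}\label{gap}
U_Z(e^x)<(1-\delta)L,\qquad U_Z(e^{(x+x')/2})\ge L
\qquad(x,x'\in P^*,\ x\ne x').
\end{equation}
Note that $|e^x-e^{x'}|\le\min\{2,|x-x'|\}$ for $x,x'\in R$.

\smallskip\noindent
\emph{Step 2: choice of a cell.}
Define
\[
K=\frac{27}{\delta}\Bigl(2+\frac{64}{\delta^2}\Bigr)^2,\qquad
\tau=\frac15\,e^{-80(K+1)/\delta},\qquad h=\frac{\delta\tau L}{16k}.
\]
Cut $R$ into disjoint convex cells by a grid of horizontal mesh $h$ and
vertical mesh $\min\{h,1\}$. Both meshes are at least $\delta^2\tau/16$, and
$L/(sh)\le48/(\delta^2\tau)$. Hence the number of cells is at most a number
$N_0$ that depends only on $\delta$.

For a cell $Q$ let $s_Q=|P^*\cap Q|$. Let $Z_Q$ be the list of those
logarithms of nonzero members of $Z$ that lie within $2\tau$ of $Q$, and let
$k_Q=|Z_Q|$. Each member of $Z$ has at most one logarithm within $2\tau$ of
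$Q$, so $k_Q\le k$. It has at most three logarithms within $2\tau$ of $R$,
and each of these is within $2\tau$ of at most $(2+64/\delta^2)^2$ cells.
Therefore $\sum_Qk_Q\le Ks/3$. The cells with $k_Q>Ks_Q$ contain at most
$s/3$ points of $P^*$ in total, and so do the cells with $s_Q<s/(3N_0)$. Fix
a cell $Q$ with
\begin{equation}\label{cell}
s_Q\ge s/(3N_0)\ge2,\qquad k_Q\le Ks_Q.
\end{equation}
We claim that
\begin{equation}\label{few}
k_Q+s_Q\le\delta L/40.
\end{equation}
If $L\ge80k/\delta$, this follows from $k_Q,s_Q\le k$. Otherwise $h<5\tau$,
so $Q$ has diameter at most $10\tau$, and \eqref{fekete} gives
$(s_Q-1)\log(1/(5\tau))\le L$. Then
$k_Q+s_Q\le2(K+1)(s_Q-1)\le\delta L/40$ by the choice of $\tau$.

\smallskip\noindent
\emph{Step 3: removal of the distant zeros.}
We have
\[
U_Z(e^x)=V(x)+\sum_{c\in Z,\ c\ne0}\ell\Bigl(\frac{e^x/c-1}{\tau}\Bigr),
\qquad
V(x)=\sum_{c\in Z}\log\frac{2}{\max\{|e^x-c|,\tau|c|\}}.
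\]
Where $|e^x-c|\ge\tau|c|$, the gradient of $\log|e^x-c|$ has length
$|e^x|/|e^x-c|\le2/\tau$. So $V$ is Lipschitz with constant $2k/\tau$. Since
$Q$ has diameter at most $2h$, the number $v=\inf_QV\ge0$ satisfies
$v\le V\le v+\delta L/4$ on $Q$.

The term $\ell((e^x/c-1)/\tau)$ vanishes unless $x$ is within $2\tau$ of a
logarithm $\zeta$ of $c$. In that case it differs from
$\ell((x-\zeta)/\tau)$ by at most $\log2$, because
$|u|/2\le|e^u-1|\le2|u|$ for $|u|\le1/2$. Put
$W_0(x)=\sum_{\zeta\in Z_Q}\ell((x-\zeta)/\tau)$. By \eqref{few},
\begin{equation}\label{local}
W_0(x)+v-\tfrac1{40}\delta L\le U_Z(e^x)\le W_0(x)+v+\tfrac{11}{40}\delta L
\qquad(x\in Q).
\end{equation}

\smallskip\noindent
\emph{Step 4: projection onto a line.}
Let $\Pi(x)=\mathrm{Re}(e^{\ii\varphi}x)/\tau$, with $\varphi$ uniform in
$[0,2\pi)$. For $u\ne0$,
\[
0\le\ell(\Pi(u))-\ell(u/\tau)\le-\log|\cos(\varphi+\arg u)|,
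\]
and the right-hand side has mean $\log2<1$. For $x\in P^*\cap Q$ let
$\Delta(x)$ be the sum of the middle expression over $u=x-\zeta$ with
$\zeta\in Z_Q$, and over $u=x-x'$ with $x'\in P^*\cap Q$, $x'\ne x$. All
these $u$ are nonzero, since $U_Z(e^x)$ is finite. By \eqref{few}, the mean
of $\Delta(x)$ is at most $\delta L/40$. We can therefore fix $\varphi$ so
that $\Delta(x)\le\delta L/20$ for at least half of the points of
$P^*\cap Q$. These points have distinct projections, because $\Delta(x)$ is
finite. Let $S$ be the set of their projections, and let
$W(\xi)=\sum_{\zeta\in Z_Q}\ell(\xi-\Pi(\zeta))$.

Put $H=L-v-\frac{37}{40}\delta L$. By \eqref{gap} and \eqref{local}, we have
$W\le H$ on $S$. Since $Q$ is convex, $\Pi$ is real linear and
$W\circ\Pi\ge W_0$, the same two formulas give
\[
W\ge L-v-\tfrac{11}{40}\delta L\ge H+\tfrac12\delta L
\]
at the midpoint of any two distinct points of $S$. Moreover,
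$\ell((x-x')/\tau)\le\log(2/|e^x-e^{x'}|)$ on $R$, so \eqref{fekete} gives
\[
\sum_{\xi'\in S\setminus\{\xi\}}\ell(\xi-\xi')\le L+\delta L/20\le2L
\qquad(\xi\in S).
\]
Finally, \eqref{cell} and \eqref{few} show that $k_Q\le\min\{2K|S|,2L\}$ and
$|S|\ge s/(6N_0)$. For large $k$ this contradicts Lemma~\ref{lem:line},
applied with $2L$ in place of $L$ and with $\eta=1/(2K)\le\delta/4$. \qed
\end{proof}

The comparison of the two kinds of iteration now follows.

\begin{Theorem}\label{thm:tol}
For all $\varrho,\eta\in(0,1)$ there is $k_0=k_0(\varrho,\eta)$ with the
following property. Let $m,n$ be arbitrary and
$A,B\in\mathbb{C}^{m\times n}$. Suppose that $A^\top B$ has spectral radius
at most $\varrho$, and that $\T$ is diagonalizable by an eigenvector matrix
with condition number $\kappa$. Then
\[
F_{\lfloor(1+\eta)k\rfloor}\le\kappa\,E_k^{1-\eta}
\qquad\mbox{for all }k\ge k_0.
\]
\end{Theorem}

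\begin{proof}
Put
\[
a=\log\frac1\varrho,\qquad b=\log\frac2{1-\varrho},\qquad
\delta=\min\Bigl\{\frac a2,\ \frac{\eta}{4+4b/a}\Bigr\},
\]
and let $k$ be large in terms of $\varrho$ and $\eta$. Let $\varepsilon_0$ be
the minimum of $\max_{\sigma(\T)}|p|$ over all $p$ with $\deg p\le k$ and
$p(1)=1$, and let $p$ attain it. By Lemma~\ref{lem:index}, $\T$ has spectral
radius at most $\varrho$, so $\varepsilon_0\le\min\{E_k,\varrho^k\}$. It
suffices to prove
$F_{\lfloor(1+\eta)k\rfloor}\le\kappa\varepsilon^{1-\eta}$ for every
$\varepsilon>0$ with $\varepsilon_0\le\varepsilon\le\varrho^k$. Write
$\Theta=\log(1/\varepsilon)\ge ak$.

Define a polynomial $q$ by
\[
q(z^2)=\tfrac12\bigl[(1+z)p(z)+(1-z)p(-z)\bigr].
\]
Then $q(1)=1$ and $\deg q\le(k+1)/2$. For distinct $\lambda,\mu\in\Lambda$,
both square roots of $\lambda\mu$ lie in $\sigma(\T)$, so
$|q(\lambda\mu)|\le2\varepsilon$.

Write $q(w)=\prod_{c\in Z}(w-c)/(1-c)$. We may assume that $|c|\le\varrho$
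for all $c\in Z$. Indeed, if $|c|>\varrho$ and $c^*=\varrho^2/\bar c$, then
$|w-c^*|/|w-c|$ is at most $\varrho/|c|$ for $|w|\le\varrho$ and at least
$\varrho/|c|$ for $w=1$. So replacing $c$ by $c^*$ does not increase $|q|$ on
the disc $|w|\le\varrho$.

Now $\log|q|=U_Z(1)-U_Z$ and $0\le U_Z(1)\le bk$. Put
$L=U_Z(1)+\Theta-\log2$. Then $\delta k\le L\le\Theta+bk$, and
$U_Z(\lambda\mu)\ge L$ for distinct $\lambda,\mu\in\Lambda$. Take the list
$Z^+$ from Lemma~\ref{lem:disc}, and let
\[
\tilde q(w)=q(w)\prod_{c\in Z^+}\frac{w-c}{1-c}.
\]
Every eigenvalue of $\T^2$ either lies in $\Sigma$ or is a product of two
distinct elements of $\Lambda$. Thus $U_Z+U_{Z^+}\ge(1-\delta)L$ on
$\sigma(\T^2)$. Since $U_{Z^+}(1)\le b\delta k$, we have on $\sigma(\T^2)$
\begin{align*}
\log|\tilde q|&\le U_Z(1)+b\delta k-(1-\delta)L
=-\Theta+\log2+\delta(L+bk)\\
&\le-\Theta+\log2+\delta(1+2b/a)\Theta\le-(1-\eta)\Theta.
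\end{align*}
Hence $\|\tilde q(\T^2)\|\le\kappa\varepsilon^{1-\eta}$. The polynomial
$\tilde q(z^2)$ is even, equals $1$ at $z=1$, and has degree at most
$k+1+2\delta k\le(1+\eta)k$. \qed
\end{proof}

The number $\eta k$ of additional steps cannot be replaced by $k^{1-c}$ for
any $c>0$. In Theorem~\ref{thm:example} we have $\kappa=1$ and $E_k=0$ for
$k=\lceil10N-r_3(N)/2\rceil$, but $F_j>0$ for all $j<10N$, and
$10N-k=k^{1-o(1)}$ by \eqref{r3}.

For normal $\T$, the exponent $1-\eta$ can be removed at tolerances
$\varepsilon\ge e^{-ck}$ with $c$ fixed. If $E_k\le\varepsilon$, then
Theorem~\ref{thm:tol} gives
$F_{\lfloor(1+\eta)k\rfloor}\le\varepsilon e^{\eta ck}$. Since
$F_{j+2}\le\varrho^2F_j$, at most $2+\eta ck/\log(1/\varrho)$ further steps
of Smith's iteration remove the last factor. As $\eta$ is arbitrary, the
tolerance $\varepsilon$ itself is reached through \eqref{S} in $k+o(k)$
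steps.

\section{Conclusion}

We have measured what polynomial iterations lose when \eqref{TS} is
replaced by \eqref{S}. When \eqref{S} is uniquely solvable, the largest
delay in termination, among equations solvable in $k$ steps, has order
$r_3(k)$. For diagonalizable operators with spectral radius at most a fixed
$\varrho<1$, a delay of $o(k)$ steps also suffices at positive tolerances, up
to the factor $\kappa$ and the exponent $1-o(1)$. Two questions remain open:
whether $O(r_3(k))$ additional steps suffice in Theorem~\ref{thm:tol}, and
whether the factor $\kappa$ can be dropped when
$\|A\|_2\|B\|_2\le\varrho$.

\end{document}
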